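# On the price of the longest step in primal-dual interior-point algorithms for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The wide-neighborhood algorithm of Mizuno, Todd and Ye moves as far along each Newton direction as its neighborhood permits. We ask what this choice costs in comparison with other step sizes. We answer the question for steps of size at most one, in the Gaussian model proposed by those authors, with $n$ variables and $m=\lfloor n^\alpha\rfloor$ equations. Let $0<\kappa<\min\{\alpha,1/2-\alpha\}$, and count iterations until the dual objective reaches the fraction $\sqrt{(1-\alpha)/(1-\kappa)}$ of its optimal value. With probability tending to one, the longest step needs $n^{(1-\alpha)/2+\min\{\kappa,(1-\alpha)/4\}+o(1)}$ iterations. A simple damped step needs $n^{\kappa+o(1)}$, and no step rule has a smaller exponent. For $\alpha<1/3$, the longest step on a random problem is therefore slower than the worst case of short-step methods. At $\alpha=1/5$ it needs at least $n^{3/5-o(1)}$ iterations to bring the duality gap from $n$ down to 1.

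**Key words:** Linear programming, interior-point algorithms, step size, probabilistic analysis, lower bounds.

## 1 Introduction

This paper concerns the choice of step size in primal-dual path-following methods. A longer step gives a larger immediate decrease in the duality gap, so it is customary to take the longest step that a neighborhood of the central path allows. We show that on a natural class of random problems this custom costs a power of the dimension, and we find the power.

The problems are

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

with $A\in R^{m\times n}$. For a strictly feasible pair $(x,s)$ put $\mu=x^Ts/n$ and $w_j=x_js_j/\mu$. On the central path $w$ equals $e$, the vector of ones. For $\beta\in(0,1)$, the wide neighborhoods of the path are

$$\mathcal N_\infty(\beta)=\{(x,s): \|w-e\|_\infty\le\beta\},\qquad \mathcal N_\infty^-(\beta)=\{(x,s): w\ge(1-\beta)e\}.$$

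Algorithm 2 of Mizuno, Todd and Ye [7], which develops the method of Kojima, Mizuno and Yoshise [6], takes the longest step that stays in one of these sets. We always cap the step size at one, as in the textbook version [13]. The cap is not part of the statement in [7], but the analysis there uses no larger step.

The algorithm reduces the gap from $2^t$ to $2^{-t}$ in $O(nt)$ iterations, against $O(n^{1/2}t)$ for short-step and predictor-corrector methods. From an explicitly nonrigorous analysis of one iteration, the authors of [7] anticipate that $O(t\log n)$ iterations typically suffice. For a rigorous study they propose the following model (see also Todd [10]). The entries of $A$ are independent standard normal variables, $b=Ae$, $c=e$, and the algorithm starts at $(x,y,s)=(e,0,e)$. They allow a vector in the row space of $A$ to be added to $c$, which does not affect $x$ or $s$.

We compare step rules in this model, with $m=\lfloor n^\alpha\rfloor$. Fix

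$$0<\kappa<\min\{\alpha,\ 1/2-\alpha\},\qquad L(\kappa)=\big(2(1-\kappa)\log n\big)^{-1/2},$$

and let $N$ be the number of iterations until $b^Ty\ge L(\kappa)\|b\|$. Asymptotically this level is the fraction $\sqrt{(1-\alpha)/(1-\kappa)}$ of the optimal value. For $\alpha\le1/4$, every fixed fraction between $\sqrt{1-\alpha}$ and 1 arises in this way. We prove that, with probability tending to one,

$$N=n^{(1-\alpha)/2+\min\{\kappa,\,(1-\alpha)/4\}+o(1)}$$

for the longest step. A damped step, with the same Newton system and the same $O(nt)$ guarantee, gives $N=n^{\kappa+o(1)}$, and this exponent is optimal among all step rules. The results hold for both neighborhoods and every fixed $\beta$. The centering parameter may be chosen adaptively from any compact subinterval of $(0,1)$.

The cause of the loss is local. The iterates meet about $n^\kappa$ dual constraints, and a few well-chosen steps suffice to turn along each one. The longest step instead drives the corresponding $w_j$ down to $1-\beta$. Every later step uses up all the centrality that it restores, and the turn takes about $\sqrt{n/m}$ iterations. When the constraints come close enough together, the tiny steps forced by one of them carry the algorithm past its neighbors. This produces the minimum in the exponent.

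Earlier rigorous results on random problems include the upper bounds of Ye [14], $O(n^{1/2}\log n)$ iterations with high probability, and of Anstreicher, Ji, Potra and Ye [2], $O(n\log n)$ in expectation for an infeasible method. Dunagan, Spielman and Teng [5] discuss the difficulty of making one-step analyses rigorous. The closest lower bound is that of Todd and Ye [11], who construct problems on which long-step methods need $\Omega(n^{1/3})$ iterations. Deza, Nematollahi and Terlaky [4] and Allamigeon, Benchimol, Gaubert and Joswig [1] obtain lower bounds by designing tortuous central paths. Our problems are random, and the excess over $n^\kappa$ is due to the step rule alone. Salahi, Peng and Terlaky [9] observed, for a Mehrotra-type method, that a neighborhood can force very small steps.

Section 2 gives the algorithm and basic estimates. Section 3 studies a polygonal path determined by the data, and Section 4 shows that the iterates follow it under every step rule. Sections 5 and 6 treat the longest and the damped step. Section 7 discusses the scope of the results.

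## 2 Preliminaries

Fix $\beta\in(0,1)$ and $0<\gamma_{\min}\le\gamma_{\max}<1$, and let $\mathcal N$ be either wide neighborhood. With $X=\mathrm{diag}(x)$ and $S=\mathrm{diag}(s)$, the search direction solves

$$Sd_x+Xd_s=\gamma\mu e-Xs,\qquad Ad_x=0,\qquad A^Td+d_s=0. \tag{1}$$

**Algorithm W** *Start from a pair in $\mathcal N$ with gap at most $2^t$. While the gap exceeds $2^{-t}$:*

1. *Choose $\gamma\in[\gamma_{\min},\gamma_{\max}]$ and solve (1).*
2. *Find the largest $\bar\theta\le1$ such that all steps up to $\bar\theta$ stay in $\mathcal N$.*
3. *Choose $\theta\in(0,\bar\theta]$ and add $\theta(d_x,d,d_s)$ to $(x,y,s)$.*

The *longest step* is $\theta=\bar\theta$. The *time* taken by a set of iterations is the sum of their step sizes. A superscript $+$ marks a value after the step.

From now on $c$ and $C$ denote positive constants that depend only on fixed parameters, and $\asymp$ means equality up to such factors. We put

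$$\ell=\log n,\qquad \epsilon=\sqrt{m/n},\qquad\sigma=m/\sqrt n,$$

and $\tilde O$ hides fixed powers of $\ell$. "Whp" means with probability tending to one. A bound with $o(1)$ in the exponent means that the bound holds whp for each fixed error in the exponent.

Let $a_j$ be the $j$th column of $A$, and set

$$u=\frac b{\|b\|},\quad \tau=\frac{\|b\|}{n\mu},\quad r_j=\frac{a_j^Td}{s_j},\quad Q_j=-\frac{(d_x)_j(d_s)_j}{\mu}=r_j(\gamma-w_j+w_jr_j).$$

In the notation of [7], $Q=-Pq/\mu$. The equation $A(x+d_x)=b$ reads

$$\frac1n\sum_j\frac{w_jr_j+\gamma}{s_j}\,a_j=\tau u. \tag{2}$$

Put $\phi=1-\theta+\theta\gamma\in[\gamma,1]$. Then $\mu^+=\phi\mu$, $s_j^+=(1-\theta r_j)s_j$, and

$$\phi w_j^+=(1-\theta)w_j+\theta\gamma-\theta^2Q_j=(1-\theta r_j)\big((1-\theta+\theta r_j)w_j+\theta\gamma\big). \tag{3}$$

Hence the margin $M_j=w_j-(1-\beta)$ satisfies

$$\phi M_j^+=(1-\theta)M_j+\theta(\beta\gamma-\theta Q_j). \tag{4}$$

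As in [7, Section 2], the orthogonality of $d_x$ and $d_s$ gives

$$\sum_j|Q_j|\le\frac12\sum_j\frac{(\gamma-w_j)^2}{w_j}\le Cn. \tag{5}$$

If $\bar\theta<1$, some index violates its inequality in $\mathcal N$ for steps slightly longer than $\bar\theta$. We say that this index *blocks* the step.

**Lemma 1**

a) *If $j$ blocks, then $\bar\theta\ge\beta\gamma/|Q_j|$. If also $Q_j>0$, then $M_j^+=0$ after the longest step.*

b) *If $M_j=0$ and $Q_j>0$, then $\bar\theta\le\beta\gamma/Q_j$.*

**Proof.** Use (4) and its analogue for $1+\beta-w_j$, in which the sign of $Q_j$ is reversed. □

Part (a) is the coordinatewise form of [7, Lemma 5]. Together with (5) it gives $\bar\theta\ge c/n$.

We next separate the constraints from the objective. Let $b'\sim N(0,nI)$ be independent of $A$, and put $a_0=(b-b')/n$ and $g_j=a_j-a_0$. A Gaussian sample mean is independent of the centered sample. Therefore $G=(g_1,\dots,g_n)$ is a standard Gaussian matrix independent of $u$.

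Fix $\kappa<\kappa_1<\kappa_2<\min\{\alpha,1/2-\alpha\}$ and define

$$K=n^{\kappa_2},\quad\bar\xi=L(\kappa_1),\quad\zeta=G^Tu,\quad J=\{j:\zeta_j\ge1/L(\kappa_2)\},\quad R=G^TG/m-I.$$

Both $K/m$ and $K\sigma$ are $O(n^{-c})$. Whp the initial $\tau$ is of order $\epsilon$, and

$$\|a_0\|\le2\epsilon,\quad\|\zeta\|_\infty\le2\sqrt\ell,\quad|J|<K/2,\quad \|R_{BB}\|\le\omega:=C\sqrt{K\ell/m}\ \text{ whenever }|B|\le K. \tag{6}$$

The first three bounds are Gaussian tail estimates. The last follows by a union bound over $B$, because the singular values of an $m\times k$ Gaussian matrix, $k\le m$, lie within $\sqrt k+v$ of $\sqrt m$ except with probability $2e^{-v^2/2}$ [12, Corollary 5.35].

Bakhshi, Ostrowski and Tikhomirov [3, Theorem 1.3] prove that $\max\{u^Ty:G^Ty\le e\}=(1+o(1))L(\alpha)$ whp. A union bound over a net shows that whp every unit vector has inner product at least $1/2$ with some $a_j$ and with some $g_j$. Both feasible regions then lie in the ball of radius 2, where $a_0^Ty=O(\epsilon)$. So (D) has optimal value $(1+o(1))L(\alpha)\|b\|$. Our exponents are continuous in $\kappa$, so they also apply to the fractions of the optimal value stated above.

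## 3 A projected-gradient path

Condition on $u$. Let $y^*(\xi)$, $\xi\ge0$, start at the origin with velocity $v_0=u$. Whenever it hits a hyperplane $g_j^Ty=1$, it stays in that hyperplane. More precisely, let $B_k$ consist of the first $k$ constraints hit, and let $E_k$ be the span of their vectors $g_j$. The next velocity $v_k$ is the projection of $u$ onto $E_k^\perp$. This is Rosen's gradient projection method [8] without the release of constraints.

Let $T_j$ be the value of $\xi$ at which $j$ is hit, and let $T_{(1)}<T_{(2)}<\cdots$ be these values in order. Write $v_k=u-G\nu^k/m$ with $\nu^k$ supported on $B_k$. For $T_{(k)}\le\xi<T_{(k+1)}$ put

$$\nu(\xi)=\nu^k,\qquad f^*(\xi)=\zeta-R\nu(\xi),\qquad\lambda^*(\xi)=\int_0^\xi\nu .$$

Thus $f_j^*=\nu_j^k$ for $j\in B_k$, and $f^*_j=g_j^Tv_k$ otherwise.

**Lemma 2** *Whp, throughout $[0,\bar\xi]$, only constraints in $J$ are hit and $\|f^*-\zeta\|_\infty=O(n^{-c})$.*

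**Proof.** The $k$th *history* consists of the indices and vectors of the first $k$ constraints hit. Call it good if $k\le K$, $T_{(k)}\le\bar\xi$, and the bounds on $\zeta$ and $R$ in (6) hold within $B_k$. In a good history, $\|\nu^l\|\le C\sqrt{l\ell}$ and $\|v_l-u\|\le C\omega$ for $l\le k$.

Given a good history, the remaining $g_j$ are independent Gaussian vectors conditioned on $g^Ty^*(\xi)<1$ for all $\xi\le T_{(k)}$. Outside a set of measure $e^{-n^c}$, the slopes $g^Tv_l$, $l\le k$, lie within 1 of each other. For such $g$ we have:

(∗) If $g^Ty^*(\xi)\ge1/2$ for some $\xi\le\bar\xi$, on the path continued with velocity $v_k$, then all these slopes exceed 1.

At a cost of $e^{-n^c}$ in total variation, we may therefore condition only on $g^Ty^*(T_{(k)})<1$. This event has probability at least $1/2$. So for any $v$ determined by the history, and any $j\notin B_k$, we have $|g_j^Tv|\le\ell\|v\|$ except with superpolynomially small probability. We use only polynomially many estimates of this kind.

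Taking $v=v_k-u$ gives $f_j^*=\zeta_j+O(\ell\omega)$ for $j\notin B_k$. If $j$ is the $k$th constraint hit, then

$$\nu_j^k=\frac{m\,g_j^Tv_{k-1}}{\mathrm{dist}(g_j,E_{k-1})^2}=(1+O(\omega))\,g_j^Tv_{k-1}=\zeta_j+O(\ell\omega).$$

It remains to control later changes in $\nu_j$. Let $j\in B_k$, and suppose $|\nu_j^l|\le3\sqrt\ell$ for $l\le k$. Consider a good history of length $k'$ with $k<k'\le2k$. Let $q\in E_k$ satisfy $q^Tg_j=1$ and $q^Tg_i=0$ for the other $i\in B_k$, so that $\|q\|\le2/\sqrt m$. Since $q^Tv_k=q^Tv_{k'}=0$,

$$\nu_j^k-\nu_j^{k'}=\sum_{i\in B_{k'}\setminus B_k}\nu_i^{k'}g_i^Tq .$$

Let $\hat y$ be the projection of $y^*(T_{(k)})$ onto $E_k$. It has inner product 1 with each $g_i$, $i\in B_k$, so $\|\hat y\|^2\asymp k/m$. Also

$$mq^T\hat y=T_{(k)}\nu_j^k-\lambda_j^*(T_{(k)})=O(1).$$

Hence $q=q'+O(1/k)\hat y$ with $q'\perp\hat y$. The multiple of $\hat y$ contributes at most $(C/k)\|\nu^{k'}\|_1\,\ell\|\hat y\|=O(\ell\omega)$ to the sum.

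Given the history, the set $B_{k'}$ and the coefficients $\nu_i^{k'}$, $i\notin B_k$, depend only on the numbers $g_i^Ty^*(T_{(k)})$ and the projections of the $g_i$ onto $E_k^\perp$. The vector $q'$ is orthogonal to both $y^*(T_{(k)})$ and $E_k^\perp$. Given these data, the $g_i^Tq'$ are thus independent $N(0,\|q'\|^2)$ variables. They contribute at most $\ell\|\nu^{k'}\|\|q'\|=O(\ell\omega)$, again with superpolynomially small probability of failure.

Each doubling of $k$ therefore changes $\nu_j$ by $O(\ell\omega)$. Induction gives $\nu_j^k=\zeta_j+O(\ell^2\omega)$, which also maintains the bound $3\sqrt\ell$.

Finally, a constraint hit in a good history has $1\le\bar\xi(\zeta_j+o(1))$, so it belongs to $J$. Since $|J|<K/2$, all histories up to $\bar\xi$ are good when (6) holds. □

Define

$$t^*(\xi)=e-G^Ty^*(\xi)-\lambda^*(\xi)=e-\xi\zeta+R\lambda^*(\xi). \tag{7}$$

For $j\in J$, Lemma 2 shows that $t_j^*$ decreases on $[0,\bar\xi]$ at a rate between 1 and $3\sqrt\ell$. It vanishes at $T_j$, and $\lambda_j^*=\max\{-t_j^*,0\}$.

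The density of hits is described by

$$\Gamma(\xi)=\max\{1,\ n\exp(-1/(2\xi^2))\}.$$

Note that $\Gamma(L(\kappa))=n^\kappa$, and that $\Gamma$ changes by a factor $1+o(1)$ over intervals of length $O(\ell^{-2})$.

**Lemma 3** *Fix a small $\eta>0$ and $0<\kappa_0<\kappa'<\kappa$. Whp the following hold for all $\xi\le L(\kappa)+\ell^{-2}$.*

a) *For $\Delta\le\ell^{-2}$, there are $O(1+n^\eta\Gamma(\xi)\Delta)$ values $T_j$ within $\Delta$ of $\xi$.*

b) *If $\Gamma(\xi)\ge n^{2\eta}$, then some $T_j-\xi$ lies between $n^\eta/\Gamma(\xi)$ and $3n^\eta/\Gamma(\xi)$.*

c) *At least $n^{\kappa_0}/2$ of the $T_j$ are at most $L(\kappa')$ and are farther than $n^{-\kappa'}$ from every other $T_i$.*

**Proof.** Condition on a good $k$th history and continue the path with velocity $v_k$. Let $T_{(k)}\le\xi\le\bar\xi$ and $1/n\le\Delta\le n^{-c}$. Apart from an event of superpolynomially small probability, a given remaining constraint meets this line in $(\xi,\xi+\Delta]$ only if its slack at $\xi$ lies in $(0,\ell\Delta]$. By (∗), it does meet the line there if that slack lies in $(0,\Delta]$.

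The point at $\xi$ has norm $\xi(1+O(\omega))$. The normal density then shows that the probability of meeting the line is $\tilde O(\Gamma(\xi)\Delta/n)$. It is at least $\Gamma(\xi)\Delta/n$ when $\Gamma(\xi)>1$.

In particular, the next gap between hits is at most $\Delta$ with conditional probability $\tilde O(\Gamma(T_{(k)})\Delta)$. Take $\Delta=n^{-\eta}/\Gamma(T_{(k)})$. Whp no $\lceil2/\eta\rceil$ consecutive gaps are this short, which gives (a).

When $\Gamma(\xi)\ge n^{2\eta}$, the lower estimate shows that a given nearby interval of length $n^\eta/\Gamma(\xi)$ follows a good history and contains no hit with probability $O(Ke^{-n^\eta/2})$. A union bound over a grid of mesh $1/n$ gives (b).

For (c), take $\kappa_0<\kappa''<\kappa'$. Whp $n^{\kappa''-o(1)}$ indices have $\zeta_j\ge1/L(\kappa'')+1$, and by Lemma 2 they are all hit before $L(\kappa'')$. A gap starting before $L(\kappa'')$ is at most $n^{-\kappa'}$ with conditional probability $o(1)$. Apply Markov's inequality to the first $\lceil n^{\kappa_0}\rceil$ gaps. □

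We call the constraints in (c) *isolated*.

## 4 The iterates under an arbitrary step rule

The constraints outside $J$ will act together like a spherical quadratic penalty. Their weights $w_j$ depend on the whole run, so we need a law of large numbers that is uniform over runs.

Define the constant $\delta>0$ by $2\delta=1-L(\kappa_1)/L(\kappa_2)$, and let

$$\varphi_1(v)=\max\{-1,\min\{v,1\}\},\qquad\varphi_2(v)=\frac{\delta}{\max\{1-v,\delta\}}.$$

A *monomial* of degree $p\ge0$ is a function of $g\in R^m$ that is a product of $p$ factors $\varphi_i(g^Tv)$, each with its own $i$ and its own $\|v\|\le1$. For a finite linear combination $F$ of monomials, let $[F]$ be the infimum of $\sum|\text{coefficient}|\,2^{\text{degree}}$ over its representations. Then $|F|\le[F]$ and $[FF']\le[F][F']$.

**Lemma 4** *Whp, for all such $F$, with $g$ a standard normal vector,*

$$\Big\|\frac1n\sum_{j\notin J}F(a_j)a_j-\mathrm E\,F(g)g\Big\|+\Big\|\frac1n\sum_{j\notin J}F(a_j)a_ja_j^T-\mathrm E\,F(g)gg^T\Big\|\le C\sqrt\ell\,\epsilon\,[F].$$

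**Proof.** By (6), $\|A_J\|\le2\sqrt m$. Restoring the terms in $J$ therefore costs $O(\epsilon^2[F])$.

Fix a monomial $F$ of degree $p$ and a unit vector $v$. The variables $F(a_j)a_j^Tv$ and $F(a_j)(a_j^Tv)^2$ have bounded subexponential norms. By Bernstein's inequality [12, Proposition 5.16], their averages deviate from their means by more than $\Delta$ with probability at most $2\exp(-cn\min\{\Delta,\Delta^2\})$.

Take $\Delta=C(p+1)\sqrt\ell\,\epsilon$. Use an $n^{-2}$-net for each vector in $F$ and a $1/4$-net for $v$. There are $\exp(O((p+1)m\ell))$ choices, so for large $C$ the failure probabilities sum to $o(1)$ over all $p$. Passing to the net changes $F(g)$ by $O(p\|g\|/n^2)$, which is negligible. The result follows from $p+1\le2^p$. □

Everything from here on is deterministic on the events of (6) and Lemmas 2–4. It therefore holds simultaneously for all choices of $\gamma$ and $\theta$. Put

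$$D_j=s_j+\epsilon^2/s_j\ \ge 2\epsilon .$$

This quantity is small while the iterates are turning along constraint $j$.

**Lemma 5** *Every run of Algorithm W has the following properties.*

a) *Up to iterate $N$, the total time is $O(\ell)$, $\tau=O(\ell^{-1/2})$ and $w_j\asymp1$. Moreover $s_j^+\ge c_0s_j$ for a constant $c_0\in(0,1)$, and $s_j^k\le Cs_j^l$ for $l\le k\le N$.*

b) *Before iterate $N$, $r_j=O(1)$ for $j\notin J$, and $r_j+\gamma/w_j\asymp1/D_j$ for $j\in J$.*

c) *There are numbers $\xi^k=u^Ty^k+O(n^{-c})$, with $0\le\xi^+-\xi\le\theta$, such that for $j\in J$ and $k<N$,*

$$s_j=\max\{t_j^*(\xi),0\}+o(1/K),\qquad|t_j^*(\xi)|\le C\ell D_j+1/K .$$

d) *If $N$ is finite, then $s_j^N<\epsilon$ for every isolated $j$.*

**Proof.** We construct decompositions

$$y=\xi u-G\lambda/m+z,\qquad d=\dot\xi u-G\dot\lambda/m+\dot z, \tag{8}$$

with $\lambda$ and $\dot\lambda$ supported on $J$. The quantities $\xi,\lambda,z$ start at zero and are updated by $\xi^+=\xi+\theta\dot\xi$, and so on. Put $f=A^Td+\dot\lambda$. Given a scalar $h$ near 1, define for $j\in J$

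$$\hat x_j=\frac{\epsilon^2w_j}{s_j},\qquad V_j=\hat x_j\Big(r_j+\frac\gamma{w_j}\Big),\qquad\chi_j=\frac{\hat x_j}{hs_j+\hat x_j},$$

and let $V_j=\chi_j=0$ for $j\notin J$.

Call iteration $k$ *regular* if the three conditions below hold for some $h$ and some linear form $\mathcal Hv=\sum_{l\le k}\pi_lv^l$, acting on the past values of a quantity $v$, with

$$|h-1|+|\pi_k-\gamma|+\sum_{l<k}|\pi_l|\le\ell^{-1/4}.$$

- (R1) $h\dot\xi=\tau-\mathcal H\xi$, $\ h\dot\lambda=V-\mathcal H\lambda$, and $\|h\dot z+\mathcal Hz\|\le\ell\epsilon$.
- (R2) $|f_j-\dot\xi\zeta_j|\le\ell^{-2}$ and $|\dot\lambda_j-\chi_jf_j|\le\ell^2\epsilon$ for all $j$.
- (R3) $V\ge0$ and $\xi\le\bar\xi$.

We show by induction that every iteration $k<N$ is regular. No constant below depends on $k$.

*Step 1: consequences of regularity before iterate $k\le N$.* Fix $C_0\in(1,1/\gamma_{\max})$. Inductively, $\xi$ is nondecreasing and $\xi\le C_0\tau$. Indeed, these properties and (R1) give

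$$\dot\xi=\tau-\gamma\xi+o(\tau)\in[c\tau,2\tau],\qquad \xi^+\le C_0\tau(1+\theta(1-\gamma))\le C_0\tau^+ .$$

Thus $\tau^+-\tau\asymp\theta\tau\asymp\xi^+-\xi$. By (R3), $\xi^k$, $\tau_k$ and $\sum_{l<k}\theta_l\tau_l$ are $O(\ell^{-1/2})$. Since $\tau_0\asymp\epsilon$, the total time is $O(\ell)$. Call an iterate *early* if $\xi\le1/(8\sqrt\ell)$, and *late* otherwise. At late iterates $\tau\ge c/\sqrt\ell$, so the late iterations take time $O(1)$.

By (R2), $|a_j^Td^l|$ and $|\dot\lambda_j^l|$ are at most

$$\varrho_l:=4\sqrt\ell\,\tau_l+2\ell^{-2}.$$

Here $\varrho_l=O(1)$ and $\sum\theta_l\varrho_l=O(1)$, so $s_j$ and $\lambda_j$ are $O(1)$. Summing (R2) also gives

$$s_j-\lambda_j=1-\xi\zeta_j+O(1/\ell),\qquad |s_j-1|\le\xi|\zeta_j|+O(1/\ell). \tag{9}$$

Hence $s_j\ge1/2$ at early iterates, and $s_j\ge\delta$ whenever $j\notin J$ and $\xi\le\bar\xi$.

We have $-Q_j\le Cw_j\min\{1,|r_j|\}$. By (3), a step multiplies $\max\{1,w_j\}$ by at most $1+C\theta\min\{1,|r_j|\}$. Treating early and late iterations separately gives $w_j=O(1)$. The factorization in (3) then gives $1-\theta r_j\ge c_0$.

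Also $r_j\ge-C$, by (R3) for $j\in J$ and by $s_j\ge\delta$ otherwise. This gives $s_j^k\le Cs_j^l$ for late $l$. For early $l$ the same bound follows from $s_j^l\ge1/2$. Thus (a) holds up to iterate $k$, and $\hat x_j^l\le C\hat x_j^k$.

In a recursion $h\dot v=F-\mathcal Hv$, the coefficients of the past values in $v^+$ have absolute sum at most 1. Hence $\max_{l\le k}\|v^l\|\le2\sum_{l<k}\theta_l\|F^l\|$. In particular $\|z^l\|=\tilde O(\epsilon)$. For $\lambda_j$ we apply this bound with

$$0\le\theta V_j=\phi\hat x_j^+-(1-\theta)\hat x_j\le\hat x_j^+-\hat x_j+\theta\hat x_j .$$

Furthermore $\dot\lambda_j\ge-2\ell^2\epsilon$ for $j\in J$, because $\chi_j=O(\epsilon^2)$ at early iterates and $f_j\ge c$ at late ones. Together these facts give

$$\max_{l\le k}|\lambda_j^l|\le C\ell\,\hat x_j^k,\qquad|\min\{s_j^k,\lambda_j^k\}|=\tilde O(\epsilon)\qquad(j\in J). \tag{10}$$

Finally, $G\lambda/m$ and $G\dot\lambda/m$ have norm $O(\sqrt{K/m})$. Therefore $\|y^l-\xi^lu\|=O(n^{-c})$ for $l\le k$, and $\|d^l\|\le2\tau_l+O(n^{-c})$ for $l<k$.

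In the next two steps $k<N$. Then $\xi^k\le L(\kappa)+O(n^{-c})<\bar\xi$.

*Step 2: condition (R1) at iteration $k$.* For $l<k$ define

$$U_l(g)=\frac{\varrho_l}{\delta}\,\varphi_1(g^Td^l/\varrho_l)\,\varphi_2(g^Ty^l).$$

Starting from $W_0=1$, define $W_{l+1}$ by recursion (3), with $W_l$ and $U_l$ in place of $w_j$ and $r_j$. For $j\notin J$ we have $U_l(a_j)=r_j^l$, and so $W_k(a_j)=w_j^k$.

Since $[U_l]=O(\varrho_l)$, a step multiplies $\max\{1,[W_l]\}$ by at most $1+C\theta_l\varrho_l$. Thus $[W_l]=O(1)$ for $l\le k$. The recursion also gives

$$\mathrm E|W_k-1|\le C\sum_{l<k}\theta_l\|d^l\|=O(\ell^{-1/2}).$$

Let $Y$ be the convex hull of $\pm y^0,\dots,\pm y^k$. Its radius is $O(\ell^{-1/2})$. Because $\theta_ld^l=y^{l+1}-y^l$, we have $\theta_l\nabla U_l\in CY$ almost everywhere. Differentiating the recursion expresses $\nabla W_{l+1}$ as an element of $C\theta_lY$ plus a multiple of $\nabla W_l$. The multiplier has modulus at most $1-c\theta_l+C\theta_l\varrho_l$. It follows that $\nabla W_k\in CY$.

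Take $F(g)=W_k(g)\,(\varphi_2(g^Ty)/\delta)^2$, so that $F(a_j)=w_j/s_j^2$ for $j\notin J$. Let $h=\mathrm EF=1+O(\ell^{-1/2})$. Gaussian integration by parts gives

$$\mathrm E[F(g)gg^T]\,d=hd+\tilde y,\qquad\tilde y=\mathrm E[(g^Td)\nabla F(g)]\in C\|d\|Y .$$

Similarly $\mathrm E[g\,\varphi_2(g^Ty)/\delta]=h'y$ with $h'=1+O(\ell^{-1/2})$. By Lemma 4, equation (2) becomes

$$\|hd+\gamma h'y+\tilde y+AV/m-\tau u\|\le C\sqrt\ell\,\epsilon\,(1+\|d\|). \tag{11}$$

Now $d^TAV/m=n^{-1}\sum_{j\in J}r_j(w_jr_j+\gamma)\ge-CK/n$. Taking the inner product of the vector in (11) with $d$ therefore gives $\|d\|=O(\ell^{-1/2})$. Then (11) gives $\|AV\|\le m$. By (6), $\|V\|\le2\sqrt m$ and $\|V\|_1\le m$, so replacing $AV/m$ by $GV/m$ costs $O(\epsilon)$.

Choose $\mathcal H$ by expanding $\gamma h'y+\tilde y$ in the $y^l$, using $\tilde y\in C\ell^{-1/2}Y$. Define $\dot\xi$ and $\dot\lambda$ by (R1), and $\dot z$ by (8). Then (11) gives the last part of (R1). As in Step 1, $\dot\xi\in[c\tau,2\tau]$ and $\|\dot z\|=\tilde O(\epsilon)$.

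*Step 3: conditions (R2) and (R3).* For $j\in J$, solve $f_j=s_jr_j+\dot\lambda_j$ together with $h\dot\lambda_j=V_j-\mathcal H\lambda_j$. The result is

$$\dot\lambda_j-\chi_jf_j=\frac{s_j(\gamma\hat x_j/w_j-\mathcal H\lambda_j)}{hs_j+\hat x_j},\qquad r_j+\frac\gamma{w_j}=\frac{hf_j+h\gamma s_j/w_j+\mathcal H\lambda_j}{hs_j+\hat x_j}. \tag{12}$$

By (10) and $s_j\hat x_j\asymp\epsilon^2$, the first expression is $O(\ell\epsilon)$. This is the second half of (R2).

Put $t_j=s_j-\lambda_j$. By (8) and (10), on $J$ we have

$$t=e-\xi\zeta+R\lambda,\qquad\lambda=\max\{-t,0\},$$

each up to an error of Euclidean norm $\tilde O(\sigma)$. By (7), the pair $(t^*,\lambda^*)$ satisfies the same equations exactly. Since $\|R_{JJ}\|=o(1)$,

$$\|(t-t^*(\xi))_J\|=\tilde O(\sigma)=o(1/K).$$

Together with (10), this proves (c).

Let $\chi_j^*$ be 1 if $T_j\le\xi$ and 0 otherwise, so that $\nu_j=\chi_j^*f_j^*$. By Lemma 3(a) with $\eta\le\kappa_2-\kappa_1$, only $O(1)$ indices in $J$ have $|t_j^*|\le1/K$. If $t_j^*>1/K$, then $s_j\ge c/K$. If $t_j^*<-1/K$, then $\hat x_j\ge c/(\ell K)$ by (10). In either case

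$$|\chi_j-\chi_j^*|=O((\ell K\epsilon)^2)=O(1/m).$$

Hence $\|\chi-\chi^*\|=O(1)$. We also have

$$\begin{aligned}f-\dot\xi f^*&=-R(\dot\lambda-\dot\xi\nu)+G^T\dot z+(a_0^Td)e,\\ \dot\lambda_j-\dot\xi\nu_j&=\chi_j(f_j-\dot\xi f_j^*)+\dot\xi f_j^*(\chi_j-\chi_j^*)+O(\ell\epsilon)\qquad(j\in J).\end{aligned}$$

The last two terms in the first line have norm $\tilde O(\sigma)$ on any set of at most $K$ coordinates, and $\dot\xi f_j^*=O(1)$. Restricting to $J$ gives $\|\dot\lambda-\dot\xi\nu\|=O(1)$. Restricting the first line to $J\cup\{j\}$ then gives $f_j-\dot\xi f_j^*=O(n^{-c})$ for every $j$. Lemma 2 completes (R2).

Consider the second expression in (12). Its denominator is of order $D_j$, and its numerator is $O(1)$. In the numerator, $f_j\ge-o(1)$ and $\mathcal H\lambda_j\ge-o(1)$. Moreover $s_j\ge1/2$ if the iterate is early, and $f_j\ge c$ if it is late. So the numerator is at least $c$. This proves (b) and (R3), and closes the induction.

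For (d), apply Step 1 with $k=N$. We have $\xi^N\ge L(\kappa)-O(n^{-c})$, while an isolated $j$ has $\zeta_j\ge1/L(\kappa')-o(1)$. Thus (9) gives $\lambda_j\ge c$, and (10) gives $s_j=O(\ell\epsilon^2)<\epsilon$. □

By (a), the gap $\|b\|/\tau$ is at least $c\sqrt{mn\ell}$ up to iterate $N$. In particular, the algorithm does not stop earlier.

Put $Z_j=s_j-\epsilon^2/s_j$, so that $D_j^2=Z_j^2+4\epsilon^2$. The next lemma collects what we need for counting steps.

**Lemma 6** *There is a constant $c_1\in(0,1)$ such that the following hold before iterate $N$.*

a) *For all $j$, we have $D_j^+\asymp D_j$, $|r_j|\le C/s_j$ and $1+|Q_j|\asymp1+r_j^2$. If $j\in J$ and $D_j\le c_1$, then*

$$r_j\asymp1/D_j,\qquad Q_j\asymp1/D_j^2,\qquad\bar\theta\le CD_j,\qquad Z_j-Z_j^+\asymp\theta .$$

*For all other $j$, $r_j=O(1)$.*

b) *For each $j$, $\sum_{k<N}\theta_k|r_j^k|=O(\ell)$.*

c) *If $k+1<N$, then $\theta_k\le n^{2\eta}/\Gamma(\xi^{k+1})$.*

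d) *For $\Delta\le\sqrt\epsilon$, there are $O(n^{2\eta}(1+\Gamma(\xi)\Delta))$ indices $j\in J$ with $D_j\le\Delta$.*

**Proof.** a) This follows from Lemma 5(a,b), the inequality $\bar\theta r_j<1$, and the identity $Z_j-Z_j^+=\theta r_j(s_j+\epsilon^2/s_j^+)$.

b) If $D_j^k\le c_1$, then $s_j^{k+1}\ge c_0\epsilon^2$. Hence $\sum_{l\le k}\theta_lr_j^l\le-\log s_j^{k+1}=O(\ell)$. Now use $r_j\ge-C$, the bound on the total time, and the fact that $r_j=O(1)$ whenever $D_j>c_1$.

c) Let $\Gamma=\Gamma(\xi^{k+1})$. The claim is trivial if $\Gamma<n^{2\eta}$. Otherwise Lemmas 3(b) and 5(c) give $j\in J$ with $\epsilon\le s_j^{k+1}=\tilde O(n^\eta/\Gamma)$. Then $D_j^k=\tilde O(n^\eta/\Gamma)$, and (a) applies.

d) By Lemma 5(c), such an index has $|T_j-\xi|\le C\ell\Delta+1/K$. Apply Lemma 3(a). □

## 5 The longest step

Say that an iterate is in the *window* of $j$ if $\epsilon\le s_j\le2\epsilon/c_0^2$.

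**Lemma 7** *Suppose $N$ is finite. Before iterate $N$, every run visits the window of each isolated constraint, and no iterate is in two of these windows. If $\kappa'<(1-\alpha)/4$, the longest step spends at least $c/\epsilon$ iterations in each window.*

**Proof.** Let $j$ be isolated. Its slack goes from 1 to below $\epsilon$, and each step multiplies it by at least $c_0$. So the run enters the window, and one step later still has $s_j\ge2\epsilon$. Within the window $s_j$ decreases, by Lemma 6(a).

In the window $D_j\asymp\epsilon$, so $|T_j-\xi|\le2/K$ by Lemma 5(c). Isolation gives $|t_i^*(\xi)|\ge n^{-\kappa'}/2$ for all other $i\in J$. Hence $D_i\ge cn^{-\kappa'}/\ell$, and the windows are disjoint.

Now let $\kappa'<(1-\alpha)/4$. In the window of $j$, every $i\ne j$ has $|Q_i|=\tilde O(n^{2\kappa'})=o(1/\epsilon)$, whereas $\bar\theta=O(\epsilon)$. By Lemma 1(a), only $j$ can block. Thus $M_j=0$ at every iterate in the window after the first. At these iterates Lemma 1(b) gives $\theta=O(\epsilon^2)$, so $s_j$ decreases by a fraction $\theta r_j=O(\epsilon)$. Halving it takes at least $c/\epsilon$ steps. □

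We turn to upper bounds. By Lemmas 1(a) and 6(a), there is a constant $c_2>0$ with the following property. If a longest step is shorter than $c_2$, then each blocking index satisfies

$$j\in J,\qquad D_j\le c_1,\qquad\theta\ge cD_j^2,\qquad M_j^+=0 . \tag{13}$$

**Lemma 8** *Under the longest step, each index blocks $O(\ell/\epsilon)$ steps shorter than $c_2$ before iterate $N$. Consequently $N=O(K\ell/\epsilon)$.*

**Proof.** By (13), such a step has $\theta r_j\ge cD_j\ge c\epsilon$. Lemma 6(b) gives the first assertion. There are only $O(\ell)$ steps of size at least $c_2$, and $|J|<K$. □

When the constraints are dense, most of them are passed without this expense.

**Lemma 9** *Under the longest step, $N=\tilde O(n^{7\eta}\epsilon^{-3/2})$ for each fixed small $\eta>0$.*

**Proof.** Put $\Delta=n^{-\eta}\sqrt\epsilon$. There are $O(\ell/\Delta^2)$ steps of size at least $\Delta^2$, which is within the claimed bound. We cover the other steps by *episodes*. An episode opens at the first step shorter than $\Delta^2$ that is not yet covered. It consists of the iterations that start within time $\Delta$ of its opening. There are $O(\ell/\Delta)$ episodes, so it suffices to bound the length of each by $\tilde O(n^{6\eta}/\epsilon)$.

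Let an episode open at iteration $k_0$, blocked by $i$. By (13) and Lemma 6(a), $D_i=O(\Delta)$ throughout the episode. Hence all its steps are $O(\Delta)$, and (13) applies to them.

Suppose $j\ne i$ blocks a later step $k$ of the episode. The difference $M_j-M_i$ is nonnegative at iterate $k_0+1$ and nonpositive at iterate $k+1$. By (4), $Q_j\ge Q_i$ at some iteration between them. So $D_j=O(\Delta)$ there, and by Lemma 6(a) this bound holds throughout the episode. Each step after the first thus starts with a zero margin at an index with $Q_j\ge c/\Delta^2$. Lemma 1(b) shows that every step of the episode is $O(\Delta^2)$.

For any index $j$ that blocks in the episode, summing over the episode now gives

$$\sum\theta^2Q_j\le\frac{C\Delta^2}{\epsilon}\sum\theta r_j=O(\ell n^{-2\eta}).$$

Its margin reaches zero, so (4) implies

$$M_j^{k_0}=O(\ell n^{-2\eta}). \tag{14}$$

First consider the blocking indices with $Z_j\le0$ at $k_0$. After time $T$ has elapsed in the episode, they have $D_j\ge c(T+\epsilon)$. By (13), a step blocked by any of them has size at least $c(T+\epsilon)^2$. It therefore lowers $1/(T+\epsilon)$ by at least a constant. There are $O(1/\epsilon)$ such steps in all.

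Now let $j$ be a blocking index with $Z_j>0$ at $k_0$, so that $D_j\le2s_j$ there. Let $k_1$ be the last iterate that precedes $k_0$ by time at least $n^{-\eta}$. It exists because $s_j$ starts at 1 and changes at a bounded rate. Let $\theta^*$ be the largest step from $k_1$ to $k_0$, and put $\Gamma=\Gamma(\xi^{k_0})$. All these steps end within time $n^{-\eta}$ of $k_0$. Lemma 6(c) therefore gives $\theta^*\le2n^{2\eta}/\Gamma$.

We claim that $s_j^{k_0}\le n^{2\eta}\theta^*$. This is clear if $\theta^*\ge n^{-\eta}$. Otherwise the time from $k_1$ to $k_0$ is between $n^{-\eta}$ and $2n^{-\eta}$. The terms $\theta\beta\gamma$ in (4) then contribute at least $cn^{-\eta}$ to $M_j^{k_0}$. In view of (14),

$$cn^{-\eta}\le\sum_{k_1\le k<k_0}\theta_k^2|Q_j^k|\le\frac{C\theta^*}{s_j^{k_0}}\sum_{k<N}\theta_k|r_j^k|\le\frac{C\ell\theta^*}{s_j^{k_0}} .$$

Here we used $|Q_j|\le C|r_j|/s_j$ and $s_j^{k_0}\le Cs_j^k$. This proves the claim.

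Thus $D_j\le C\min\{\Delta,n^{4\eta}/\Gamma\}$ at $k_0$. By Lemma 6(d) there are $O(n^{6\eta})$ such indices. By Lemma 8 each blocks $O(\ell/\epsilon)$ steps. □

These estimates determine the exponent.

**Theorem 1** *Consider the Gaussian model with $m=\lfloor n^\alpha\rfloor$, and let $0<\kappa<\min\{\alpha,1/2-\alpha\}$. Whp, for every choice of the centering parameters in $[\gamma_{\min},\gamma_{\max}]$, Algorithm W with the longest step has*

$$N=n^{(1-\alpha)/2+\min\{\kappa,\,(1-\alpha)/4\}+o(1)} .$$

**Proof.** We have $1/\epsilon\asymp n^{(1-\alpha)/2}$. Lemmas 3(c) and 7 give $N\ge cn^{\kappa_0}/\epsilon$ for every fixed positive $\kappa_0<\min\{\kappa,(1-\alpha)/4\}$. Lemmas 8 and 9 give the upper bound, since $\kappa_2-\kappa$ and $\eta$ may be arbitrarily small. □

**Corollary 1** *In the same model, let $0<\alpha<1/3$. Whp Algorithm W with the longest step needs at least*

$$n^{\min\{(1+\alpha)/2,\ 3(1-\alpha)/4\}-o(1)}$$

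*iterations to reduce the gap from $n$ to $\sqrt{mn}$. The exponent exceeds $1/2$ throughout this range, and equals $3/5$ at $\alpha=1/5$.*

**Proof.** The gap exceeds $\sqrt{mn}$ up to iterate $N$. Let $\kappa$ increase to $\min\{\alpha,1/2-\alpha\}$, and note that $(1-\alpha)/4<1/2-\alpha$. □

The predictor-corrector method of [7] achieves this reduction in $O(n^{1/2}\log n)$ iterations on every problem with a central start.

Algorithm 3 of [7] chooses its step differently. It minimizes the potential $\psi=\rho\log(x^Ts)-\sum_j\log(x_js_j)$ along the direction within $\mathcal N_\infty^-(\beta)$, with $\rho=n+\Theta(n^2)$. This does not help.

**Corollary 2** *Theorem 1 and Corollary 1 hold for Algorithm 3 of [7] with steps restricted to $[0,1]$.*

**Proof.** As a function of $\theta\in[0,1]$, the right side of (4) is nonnegative if $Q_j\le0$ and concave otherwise. The admissible steps therefore form the interval $[0,\bar\theta]$. On this interval (3) and (5) give

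$$\phi\,\frac{d\psi}{d\theta}=-\rho(1-\gamma)+\sum_j\frac{w_j-\gamma+2\theta Q_j}{w_j^+}\le-\rho(1-\gamma)+Cn<0$$

for large $n$. So the potential selects the longest step. □

## 6 A damped step

The longest step exhausts the margin of a constraint at the start of its turn. Lemma 6(b) suggests spreading this expenditure over the whole turn. Define the *damped step* by

$$\theta=\min\{\bar\theta,\hat\theta\},\qquad\hat\theta=\frac1{\ell^2\sqrt{1+\|Q\|_\infty}} .$$

By (5) and Lemma 1(a), this step is at least $c/n$ on every problem. The damped rule thus keeps the worst-case bound of $O(nt)$ iterations.

**Theorem 2** *Under the assumptions of Theorem 1, the following hold whp for every choice of the centering parameters in $[\gamma_{\min},\gamma_{\max}]$.*

a) *Every run of Algorithm W has $N\ge n^{\kappa-o(1)}$.*

b) *The damped step has $N=n^{\kappa+o(1)}$.*

**Proof.** a) Lemmas 3(c) and 7 give $N\ge n^{\kappa_0}/2$ for every fixed positive $\kappa_0<\kappa$.

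b) By Lemma 6(a), a damped step satisfies $\theta^2|Q_j|\le C\ell^{-2}\theta(1+|r_j|)$. By (3),

$$|w_j^+-1|\le|w_j-1|+C\theta^2|Q_j| .$$

Lemmas 5(a) and 6(b) then give $|w_j-1|=O(1/\ell)$ up to iterate $N$. Any step of size at most $\hat\theta$ adds $O(\ell^{-4})$ to this deviation. Hence $\hat\theta\le\bar\theta$, and the rule takes $\theta=\hat\theta$ at every iteration before $N$. Consequently

$$\theta\Big(1+\sum_{j\in J}|r_j|\Big)\ge c\,\ell^{-2}.$$

Summing over these iterations and using Lemma 6(b) gives $N=O(K\ell^3)$. Now let $\kappa_2$ decrease to $\kappa$. □

**Corollary 3** *Under the same assumptions, whp the longest step takes*

$$n^{(1-\alpha)/2-\max\{0,\ \kappa-(1-\alpha)/4\}+o(1)}$$

*times as many iterations to reach the level $L(\kappa)\|b\|$ as the best run of Algorithm W. For $\alpha\le1/5$ this ratio is $n^{o(1)}\sqrt{n/m}$, for every $\kappa\in(0,\alpha)$.*

**Proof.** Divide the counts in Theorems 1 and 2. □

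## 7 Concluding remarks

We have determined the exponent of the iteration count for both the longest and the best step in a Gaussian model with few equations. Interchanging $x$ and $s$ gives the corresponding results when $n-m=\lfloor n^\alpha\rfloor$.

The probabilistic estimates of [7, Section 6] are valid at the first iteration of this model, where they give $\|Q\|_\infty=O(\log n)$. Later, in the window of a constraint, one component of $Q$ has order $n/m$. The damped step passes such a place quickly, while the longest step makes it the site of many iterations. An analysis of a typical subspace cannot detect this effect, because the step rule determines how often each kind of subspace is visited.

Our upper bounds stop at a fixed fraction of the optimal value. For a complete run we prove the lower bounds, but no matching upper bound. The restriction $\kappa<\alpha$ keeps the active constraints nearly orthogonal, and $\kappa<1/2-\alpha$ keeps the tracking error below the distance between hits. We have not treated steps larger than one, centering parameters tending to 0 or 1, or rules that move a fixed fraction of the way to the boundary without using a neighborhood. The results are asymptotic and do not identify the problem size at which damping begins to pay. It remains open whether $3/5$ is the largest exponent for a complete run of the longest step in this model.
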